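# Consensus on closed analytic manifolds: an elementary proof of convergence and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed analytic manifold, every trajectory of the gradient descent flow of the quadratic disagreement function has a limit, and consensus is asymptotically stable. The original proof of this theorem of Markdahl quotes the Łojasiewicz theory of analytic gradient flows for both assertions. We give a proof that does not quote that theory. Stability follows from Euler's identity for quadratic forms and needs only a $C^2$ manifold. For convergence, we prove the Łojasiewicz gradient inequality by a short induction whose only input from several complex variables is Weierstrass preparation. No subanalytic geometry, curve selection or resolution of singularities is used.

**Key words:** consensus, asymptotic stability, gradient flows, Łojasiewicz inequality, Weierstrass preparation.

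## 1 Introduction

In a consensus seeking system (CSS) on a manifold, each agent moves towards its neighbors as directly as the manifold allows. Examples are the homogeneous Kuramoto model and its relatives on spheres and matrix groups (Sarlette and Sepulchre, 2009). Markdahl (2021, Theorem 8) treats all closed analytic manifolds at once and shows that (i) every trajectory converges to a point and (ii) the consensus manifold is asymptotically stable. His argument is brief because it cites a convergence theorem for analytic gradient flows (Lageman, 2007) for (i) and the Łojasiewicz gradient inequality for (ii). Both citations rest on a substantial theory of analytic sets.

This paper proves the full theorem without that theory. Assertion (ii) reduces to one estimate, which also gives an exponential rate. Assertion (i) still passes through the gradient inequality, but we derive the inequality from two elementary lemmas. We also shorten the proof of Markdahl's companion result that a CSS on the boundary of a convex set does not diverge.

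### 1.1 Literature review

For discrete-time algorithms, local linear convergence to consensus is shown by Chen et al. (2021) on the Stiefel manifold, and by Deng and Hu (2023) and Hu et al. (2023) on compact submanifolds. Our estimate for (ii) is a variant of the restricted secant inequality of Hu et al. They measure disagreement from the projected mean of the agents. We measure it from one agent, which removes the need to construct and estimate that projection. The estimate is also an instance of the gradient inequality for Morse–Bott functions (Feehan, 2019, Theorem 2.1). These local results do not give (i), since critical points far from consensus may be degenerate.

The general gradient inequality is due to Łojasiewicz (1965). Later proofs use subanalytic sets (Bierstone and Milman, 1988; Valette, 2025), o-minimality (Kurdyka, 1998), integral closure of ideals (Lejeune-Jalabert and Teissier, 2008), or resolution of singularities (Bierstone and Milman, 1997; Feehan, 2019). More elementary arguments cover isolated complex critical points (Denkowski, 2014, following Płoski) and functions of at most three variables (Yoshizawa, 2026, Appendix A).

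We have not found the proof of Section 3.3 in the literature, but several of its ideas are borrowed. Centering a variable at the nearest root of a polynomial is familiar from cell decomposition and preparation theorems (Cohen, 1969; Parusiński, 1994; Lion and Rolin, 1997). Holomorphic parametrizations controlled by Cauchy estimates are central to Binyamini and Novikov (2019). Those works decompose entire sets. The saving here is that we need only one small disc through each point of one sequence. The final step, from the inequality to convergence, is the length estimate of Łojasiewicz (1984).

## 2 Preliminaries

### 2.1 Closed manifolds

Let $\mathcal M\subset\mathbb R^m$ be an embedded manifold with the induced metric, and let $P_p$ be the orthogonal projection onto its tangent space at $p$. As in Markdahl (2021), *closed* means compact and without boundary. If $\mathcal M$ is closed and $C^2$, then there is a $\kappa>0$ such that

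$$\|(I-P_p)(q-p)\|\le\kappa\|q-p\|^2\qquad\text{for all }p,q\in\mathcal M.\tag{1}$$

Indeed, Taylor's formula in finitely many graph charts gives (1) when $\|q-p\|$ is less than some $\rho>0$. For all other pairs, any $\kappa\ge1/\rho$ works.

### 2.2 Analytic functions

A *germ* is a holomorphic function defined near $0\in\mathbb C^n$. It is a *unit* if it is nonzero at $0$.

**Proposition 1 (Weierstrass preparation).** *Given finitely many nonzero germs, there are linear coordinates $(\zeta,w)\in\mathbb C^{n-1}\times\mathbb C$ in which each of them is a unit times a monic polynomial in $w$ whose coefficients are germs in $\zeta$.*

Any line through $0$ on which the product of the germs is not identically zero can serve as the $w$-axis. See Griffiths and Harris (1978, Chapter 0, §1) for the short proof by residues.

### 2.3 Consensus seeking systems

Let $(\mathcal V,\mathcal E)$ be an undirected graph on $\mathcal V=\{1,\dots,N\}$, not necessarily connected, with edge weights $a_{ij}=a_{ji}>0$. For $x=(x_i)_{i=1}^N$, the disagreement function and the consensus manifold are

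$$V(x)=\tfrac12\sum_{\{i,j\}\in\mathcal E}a_{ij}\|x_i-x_j\|^2,\qquad \mathcal C=\{x\in\mathcal M^N\mid x_i=x_j\ \ \forall\,\{i,j\}\in\mathcal E\}.$$

Write $\nabla V$ for the gradient in $(\mathbb R^m)^N$, $P_x$ for the projection with blocks $P_{x_i}$, and $\operatorname{grad}V=P_x\nabla V$. The Euclidean distance from $x$ to $\mathcal C$ is $d(x,\mathcal C)$.

**Algorithm 2.** *The CSS on $\mathcal M$ is $\dot x=-\operatorname{grad}V(x)$, that is,*

$$\dot x_i=P_{x_i}\sum_{j:\{i,j\}\in\mathcal E}a_{ij}(x_j-x_i).\tag{2}$$

Along any solution, $\dot V=-\|\operatorname{grad}V\|^2=-\|\dot x\|^2$. On a closed $C^2$ manifold the vector field is $C^1$, so solutions are unique and exist for all time.

## 3 Main results

Section 3.1 treats the companion result on convex sets and is independent of the rest. Section 3.2 proves stability, and Section 3.3 proves the gradient inequality. Section 3.4 combines these two into the main result, Theorem 10.

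### 3.1 Boundedness on convex hypersurfaces

The following is the non-divergence result of Markdahl (2021, Theorem 6). We apply his sign computation to the sum of the states, so that no first crossing time is needed.

**Theorem 3.** *If $\mathcal M$ is a $C^1$ hypersurface that is the boundary of a convex set, then every solution of (2) is bounded in forward time.*

**Proof.** We may assume that the graph is connected. Since $V$ does not increase, the differences $x_i-x_1$ are bounded. If the solution is unbounded, there are times $t_k$ such that $\|x_1(t_k)\|\to\infty$ and $x_1(t_k)/\|x_1(t_k)\|$ tends to a unit vector $e$. Then $\sum_i\langle e,x_i(t_k)\rangle\to\infty$.

By convexity, the outward unit normal $n_p$ satisfies $\langle n_p,q-p\rangle\le0$ for all $p,q\in\mathcal M$. This gives $\langle n_{x_i},\nabla_iV\rangle\ge0$. Taking $q=x_1(t_k)$, dividing by $\|q\|$ and passing to the limit also gives $\langle n_p,e\rangle\le0$. Since $\sum_i\nabla_iV=0$,

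$$\frac{d}{dt}\sum_i\langle e,x_i\rangle=\sum_i\langle e,n_{x_i}\rangle\langle n_{x_i},\nabla_iV\rangle\le0,$$

a contradiction. ∎

### 3.2 Stability on closed $C^2$ manifolds

**Proposition 4.** *If $\mathcal M$ is closed and $C^2$, then $\mathcal C$ is exponentially stable for (2).*

**Proof.** Choose one agent in each component of the graph. Let $i^*$ be the chosen agent in the component of $i$, and put $y_i=x_i-x_{i^*}$. The linear maps $x\mapsto y$ and $x\mapsto\nabla V$ vanish on the null space of the positive semidefinite quadratic form $V$. That null space contains $\mathcal C$, and $x-y\in\mathcal C$ for $x\in\mathcal M^N$. Hence there is an $A>0$ such that, on $\mathcal M^N$,

$$d(x,\mathcal C)\le\|y\|\le A\sqrt V,\qquad\|\nabla V\|\le A\sqrt V,\qquad\sqrt V\le A\,d(x,\mathcal C).$$

By (1), $\|(I-P_x)y\|\le\kappa\|y\|^2$. Euler's identity now gives

$$2V=\langle\nabla V,y\rangle=\langle\operatorname{grad}V,y\rangle+\langle\nabla V,(I-P_x)y\rangle\le A\sqrt V\,\|\operatorname{grad}V\|+\kappa A^3V^{3/2}.$$

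On the forward invariant set $\{\kappa A^3\sqrt V\le1\}$ the last term is at most $V$, so $\dot V=-\|\operatorname{grad}V\|^2\le-V/A^2$ there. Thus $d(x(0),\mathcal C)\le1/(\kappa A^4)$ implies

$$d(x(t),\mathcal C)\le A^2e^{-t/(2A^2)}\,d(x(0),\mathcal C)\qquad\text{for all }t\ge0.\qquad∎$$

This does not conflict with the telescope of Markdahl (2021, Example 7). Its cylinders shrink to a point, and it is not a closed $C^2$ manifold.

### 3.3 The gradient inequality

To show that $\nabla f(z)$ is large compared with $f(z)$, we construct a small disc through $z$ along which $f$ changes by a definite factor.

**Example 5.** Let $f(z)=z_1z_2$ and $0<|z_2|\le|z_1|$. The disc $\gamma(s)=(z_1,z_2e^s)$ satisfies $f(\gamma(s))=f(z)e^s$ and $\|\gamma'(0)\|\le|f(z)|^{1/2}$. Differentiating at $s=0$ gives $|f(z)|\le\|\nabla f(z)\|\,|f(z)|^{1/2}$. ◆

In general, we construct such discs along a sequence of points.

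**Conventions.** Fix positive numbers $\varepsilon=\varepsilon_k\to0$ and a free ultrafilter on the indices $k$. Points, numbers and functions on the unit disc $\mathbb D\subset\mathbb C$ may depend on $k$, and this index is suppressed. Germs, degrees and constants in estimates do not depend on $k$. Each assertion is meant for all $k$ in some member of the ultrafilter, and sequences that agree on a member are identified. The ultrafilter only replaces repeated passage to subsequences: every real sequence has a limit in $[-\infty,\infty]$, and in any finite case distinction one case holds throughout.

For functions on $\mathbb D$, write $g\approx h$ if $\sup_{\mathbb D}|g-h|=O(\varepsilon^c)$ for some constant $c>0$.

The limit is a linear functional on the real sequences whose limit is finite. Extend it to a linear functional $\Lambda$ on all real sequences. For a complex sequence $u\neq0$, put

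$$\ell(u)=\Lambda\Bigl(\frac{\log|u|}{\log\varepsilon}\Bigr),\qquad E_u(s)=u\,e^{\ell(u)s},$$

and put $E_0=0$. Note that $\ell(u)$ is a single real number, independent of $k$. We have

$$E_{uv}=E_uE_v,\qquad E_u(s)=ue^s\ \text{ if }|u|=\varepsilon,\qquad E_u\approx u\ \text{ if }u\text{ is bounded}.\tag{3}$$

The first two properties are immediate, and so is the third if $u=0$ or $\ell(u)=0$. Otherwise the limit of $\log|u|/\log\varepsilon$ is nonzero. It is nonnegative because $u$ is bounded. Hence $|u|\le\varepsilon^c$ for some $c>0$, and $E_u\approx0\approx u$.

**Definition 6.** *A holomorphic function $h$ on $\mathbb D$ is* tame *if $h=E_{h(0)}B$ for some holomorphic $B\approx1$.*

A tame function vanishes either everywhere or nowhere. By (3), products of tame functions are tame, as are quotients with nonzero denominator, and

$$h\text{ tame and }h(0)\text{ bounded}\quad\Longrightarrow\quad h\approx h(0).\tag{4}$$

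**Lemma 7.** *A holomorphic function $h$ on $\mathbb D$ is tame in each of the following cases:*

*(a) $h=h_1+h_2$, where the $h_i$ are tame and $|h_i(0)|\le2|h(0)|$;*

*(b) $\sum_{i=0}^\nu g_ih^i=0$, where the $g_i$ are tame and not all zero.*

**Proof.** (a) If $h(0)=0$, then $h_1=h_2=0$. Otherwise (4) gives $h_i/E_{h(0)}\approx h_i(0)/h(0)$, and adding yields $h/E_{h(0)}\approx1$.

(b) Assume $h\not\equiv0$. After cancelling a power of $h$, we may assume $g_0\not\equiv0$. Then $g_0(0)\ne0$, so $h(0)\ne0$. Put $B=h/E_{h(0)}$ and $t_i=g_iE_{h(0)}^i$. The $t_i$ are tame and $\sum_it_iB^i=0$. Choose $j$ with $|t_j(0)|$ maximal, and let

$$q(T)=\sum_{i=0}^\nu\frac{t_i(0)}{t_j(0)}\,T^i.$$

By (4), $t_i/t_j\approx t_i(0)/t_j(0)$. So for some $c>0$ we have $q(B(s))=O(\varepsilon^c)$, uniformly over those $s$ with $|B(s)|\le2$.

Let $\delta=\min\{1,\sup_{\mathbb D}|B-1|\}$. We may assume $\delta>0$. Since $B(0)=1$ and $\mathbb D$ is connected, $B$ takes values $T_0,\dots,T_\nu$ with $|T_i-1|=i\delta/(\nu+1)$. These have modulus at most $2$ and mutual distances at least $\delta/(\nu+1)$. Comparing coefficients of $T^j$ in Lagrange's formula

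$$q(T)=\sum_iq(T_i)\prod_{l\ne i}\frac{T-T_l}{T_i-T_l}$$

gives $1=O(\varepsilon^c\delta^{-\nu})$. Hence $\delta=O(\varepsilon^{c/\nu})$, and $B\approx1$. ∎

**Lemma 8.** *Let $z\to0$ in $\mathbb C^n$, and let $\mathcal F$ be a finite set of germs. There is a holomorphic map $\gamma:\mathbb D\to\mathbb C^n$ such that $\gamma(0)=z$, $\gamma\approx z$, and $g\circ\gamma$ is tame for every $g\in\mathcal F$.*

**Proof.** For the zero germ, and for any unit $g$, the last condition follows from the first two. Indeed, for a unit we have $g\circ\gamma\approx g(z)\to g(0)\ne0$ and $\ell(g(z))=0$. This settles $n=0$, and we proceed by induction on $n$. By Proposition 1 we may assume that $\mathcal F$ consists of monic polynomials in $w$. Add the polynomial $w$ to $\mathcal F$, and write $z=(z',z_n)$.

Let $G(\zeta,w)$ be the product of the members of $\mathcal F$. Let $r_1,\dots,r_\nu$ be its roots in $w$, repeated according to multiplicity, and put

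$$Q(\zeta,T)=\prod_{i,j=1}^\nu\bigl(T-(r_i-r_j)\bigr).$$

The coefficients of $Q$ are symmetric polynomials in the roots, so they are germs in $\zeta$. Apply the induction hypothesis to these germs and to $z'$. This gives a map $\beta:\mathbb D\to\mathbb C^{n-1}$, and from now on we set $\zeta=\beta(s)$.

Each coefficient of $Q$ is now tame, so it vanishes for all $s$ or for none. The order of $Q$ at $T=0$, which counts the pairs $(i,j)$ with $r_i=r_j$, is therefore independent of $s$. By continuity of roots, distinct roots stay distinct under a small change of $s$. Since the count is constant, equal roots stay equal. A root of constant multiplicity $\mu$ is a simple root of $\partial_w^{\mu-1}G$, so it is locally holomorphic in $s$. As $\mathbb D$ is simply connected, the roots can be labelled as holomorphic functions $r_j(s)$ on all of $\mathbb D$. Each $g\in\mathcal F$ is then the product of a fixed selection of the factors $w-r_j(s)$. The differences $r_i-r_j$ are roots of $Q$, so they are tame by Lemma 7(b).

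Number the roots so that $r_1(0)$ is nearest to $z_n$, and define

$$u=z_n-r_1(0),\qquad\omega=r_1+E_u,\qquad\gamma=(\beta,\omega).$$

Then $\gamma(0)=z$. For every $j$ we have $\omega-r_j=E_u+(r_1-r_j)$, and the choice of $r_1$ gives

$$|u|\le|z_n-r_j(0)|,\qquad|r_1(0)-r_j(0)|\le2|z_n-r_j(0)|.$$

By Lemma 7(a), every $\omega-r_j$ is tame. Hence so is $g\circ\gamma$ for every $g\in\mathcal F$. The choice $g=w$ shows that $\omega$ is tame, so $\omega\approx z_n$ by (4). Thus $\gamma\approx z$. ∎

**Proposition 9 (Łojasiewicz).** *If $f$ is real analytic near $0\in\mathbb R^n$ and $f(0)=0$, then there is a $\theta\in(0,1)$ such that $|f|^\theta\le\|\nabla f\|$ near $0$.*

**Proof.** Otherwise, for every $k\ge2$ there is a point $z$ with $\|z\|<1/k$ and $\|\nabla f(z)\|<|f(z)|^{1-1/k}$. Take $\varepsilon=|f(z)|$, which is positive and tends to $0$. Apply Lemma 8 to the holomorphic extension of $f$. By (3),

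$$f(\gamma(s))=f(z)\,e^sB(s),\qquad B(0)=1,\qquad B\approx1,\qquad\gamma\approx z.$$

Cauchy's estimate shows that $B'(0)$ and $\gamma'(0)$ are $O(\varepsilon^c)$ for some $c>0$. Differentiating at $s=0$ and dividing by $\varepsilon$ gives

$$|1+B'(0)|\le\varepsilon^{-1}\|\nabla f(z)\|\,\|\gamma'(0)\|=O(\varepsilon^{c-1/k}).$$

The left side tends to $1$ and the right side tends to $0$, a contradiction. ∎

### 3.4 Convergence from every initial condition

**Theorem 10 (Markdahl, 2021, Theorem 8).** *Let $\mathcal M\subset\mathbb R^m$ be a closed analytic manifold. Then every solution of (2) converges to a single point of $\mathcal M^N$, and $\mathcal C$ is asymptotically stable.*

**Proof.** Asymptotic stability follows from Proposition 4.

By compactness, a solution $x(t)$ has an accumulation point $p$ as $t\to\infty$. The function $W(t)=V(x(t))-V(p)$ is nonincreasing and tends to $0$. If it reaches $0$, the solution is constant from then on, so assume $W>0$.

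Let $\phi$ be an analytic parametrization of $\mathcal M^N$ with $\phi(0)=p$. Apply Proposition 9 to $f=V\circ\phi-V(p)$. Since $\nabla f=(D\phi)^\top\operatorname{grad}V$, there are $K,R>0$ and $\theta\in(0,1)$ such that $W^\theta\le K\|\dot x\|$ whenever $\|x-p\|<R$. At such times,

$$\|\dot x\|\le KW^{-\theta}\|\dot x\|^2=-\frac{K}{1-\theta}\,\frac{d}{dt}W^{1-\theta}.\tag{5}$$

Given $\rho\in(0,R)$, choose $t_0$ with

$$\|x(t_0)-p\|+\frac{K}{1-\theta}W(t_0)^{1-\theta}<\rho.$$

If there were a first time $t>t_0$ with $\|x(t)-p\|=\rho$, integrating (5) over $[t_0,t]$ would give $\|x(t)-p\|<\rho$. So the solution stays within distance $\rho$ of $p$ after $t_0$. Since $\rho$ is arbitrary, $x(t)\to p$. ∎

## 4 Conclusions

The two parts of Markdahl's theorem hold for different reasons. Consensus is stable because the disagreement function is quadratic and short chords of a closed $C^2$ manifold are almost tangent. Analyticity is used only for convergence from arbitrary initial conditions, where Weierstrass preparation and one induction suffice.

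Sections 3.3 and 3.4 do not use the form of $V$ to prove convergence, so the same argument applies to any analytic potential on $\mathcal M^N$. A limitation is that Proposition 9 is proved by contradiction. It gives no value for $\theta$, and hence no explicit rate for trajectories that converge to points outside $\mathcal C$.
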